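\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{natbib}
\usepackage{fullpage, parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\vol}{\operatorname{vol}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{How many trees does ridgeBART need?\\ Exact posterior rates for rectified leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ridgeBART model replaces the constant leaves of Bayesian Additive Regression Trees with ridge functions.
Its fastest version places one ReLU unit in each leaf, but existing theory excludes this activation and does not say how many trees to use.
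We determine the posterior contraction rate of this model, from above and from below, up to logarithmic factors.
For every smooth regression function that is not additive, and any number of trees $M$ between a power of $\log n$ and $n^{1/5}$, the rate is $(nM)^{-1/3}$ in any fixed dimension $p\ge2$.
No fixed number of trees improves on the exponent $1/3$.
With $n^{\gamma}$ trees, $0<\gamma\le 1/5$, the posterior adapts to piecewise anisotropic H\"older smoothness at a nearly minimax rate if and only if the harmonic mean smoothness is at most $p(1+\gamma)/(1-2\gamma)$.
These results follow from a sharp approximation law for sums of axis-aligned trees with rectified or polynomial leaves of any degree.
The same law shows that, on smooth non-additive functions, ensembles with linear leaves have no higher approximation order than ensembles with constant leaves.
\end{abstract}

\section{Introduction}
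\label{sec:intro}

\subsection{Motivation: A single interaction}

\citet{Yee2024} introduced ridgeBART, a sum of $M$ regression trees in which every leaf outputs $D$ ridge functions $\beta\varphi(\omega^\top\bx+b)$.
They recommend $M=50$ and $D=1$.
The ReLU activation $\varphi(t)=\max\{0,t\}$ was the most accurate in their synthetic experiments, and on their basketball data it ran more than twice as fast as the cosine and hyperbolic tangent.
Their contraction theorem, however, requires a differentiable activation and a number of ridge functions tuned to the unknown smoothness.
So it does not tell a user how much smoothness one ReLU per leaf can exploit, or whether the answer depends on $M$.

The difficulty is already visible for $f_0(\bx)=x_1x_2$ on the unit square.
One tree with $N$ square leaves and an affine function in each has error of order $1/N$.
Now spend the same $N$ leaves on $M$ trees that share a grid of $N/M$ squares.
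Each square carries a network of $M$ ReLU units.
The non-affine part of $f_0$ has size $M/N$ on a square, and the network reduces it by a factor $M^{-2}$.
The error is therefore $1/(NM)$, so more trees help even when the total number of leaves stays the same.

One might expect to do much better by giving the trees different partitions.
Two trees with $N$ leaves in total can cut the square into about $N^2$ cells, so counting cells cannot rule out an error of $N^{-2}$.
If oblique splits are allowed, two trees with affine leaves do reach $N^{-2}$, because $4x_1x_2=(x_1+x_2)^2-(x_1-x_2)^2$.
We show that with axis-aligned splits no arrangement improves on $1/(NM)$ by more than a logarithmic factor.

\subsection{Our Contribution}

Our main statistical result is that the ReLU ridgeBART posterior sits at distance
\[
(nM)^{-1/3}
\]
from the truth, up to logarithmic factors, for $(\log n)^{p+2}\le M\le n^{1/5}$.
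Both the upper and the lower bound hold at \emph{every} smooth non-additive regression function.
They hold with $D=1$, the default tree prior, the default priors on the inner weights, and the default scaling of the outer weights in $M$.
We then find how many trees are needed for nearly minimax estimation over piecewise anisotropic H\"older classes, and show that a Poisson prior on $M$ selects about $n^{1/5}$ trees when the truth is smooth and non-additive.

These results rest on an approximation theorem that does not depend on how the ensemble is fit.
For the activation $\max\{0,t\}^k$, the best error attainable with $N$ units in total, and $W=MD$ units over each point, is
\[
N^{-r}W^{-(k+1-r)}
\]
up to logarithmic factors.
The integer $r$ is determined by which derivatives of order $k+1$ of the target vanish.
For polynomial leaves of degree $k$ the best error is $N^{-r}$, however many trees are used.
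The main new ingredient is the lower bound.
It uses a sparse-grid differentiation formula that, at a constant fraction of points, annihilates every leaf of the ensemble, even though its stencil may cross many leaf boundaries.

Section~\ref{sec:review} reviews ridgeBART and earlier theory.
Section~\ref{sec:approx} presents the approximation theorem and Section~\ref{sec:theory} the posterior results.
We work through examples in Section~\ref{sec:examples} and discuss limitations in Section~\ref{sec:discussion}.
Proofs are in the appendices.

\section{A review of ridgeBART and related theory}
\label{sec:review}

\subsection{The ridgeBART model}
\label{sec:model}

Like the theory of \citet{Yee2024}, ours concerns the case in which the same variables $\bx\in[0,1]^p$ are used for splitting and for smoothing.
A decision tree partitions $[0,1]^p$ into axis-parallel boxes $B_\ell$, one per leaf.
For an integer $k\ge1$ let $\varphi_k(t)=\max\{0,t\}^k$, so that $\varphi_1$ is the ReLU.
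A \emph{rectified ensemble} is a function
\begin{equation}
\label{eq:ensemble}
f(\bx)=\sum_{m=1}^M\ \sum_{\ell\text{ a leaf of tree }m}\ \sum_{d=1}^D \beta_{\ell,d}\,\varphi_k(\omega_{\ell,d}^\top\bx+b_{\ell,d})\,\bm{1}\{\bx\in B_\ell\}.
\end{equation}
We call each summand a \emph{unit}.
The \emph{size} of the ensemble is its number of units, and its \emph{width} is $MD$.

For comparison we also study \emph{polynomial ensembles}, in which each leaf outputs a polynomial $\sum_{|a|\le k}\beta_{\ell,a}\bx^a$ of total degree at most $k$.
There a unit is a single leaf.
The case $k=1$ contains the functions fit by model trees BART \citep{Prado2021} and by boosted linear trees \citep{Shi2019}.

\textbf{The ridgeBART prior.}
The trees are independent.
As in \citet{Chipman2010}, a node at depth $d$ splits with probability $0.95(1+d)^{-2}$.
We take the splitting variable to be uniform on $\{1,\dots,p\}$ and the cutpoint to be uniform on the corresponding side of the node's box.
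Independently in each leaf, $\rho_\ell$ has a fixed gamma distribution, and given $\rho_\ell$ the weights are independent with
\[
\omega_{\ell,d}\sim\mathcal N(0,\rho_\ell^{-1}I_p),\qquad b_{\ell,d}\sim\mathcal N(0,1),\qquad \beta_{\ell,d}\sim\mathcal N(0,\tau^2).
\]
The recommended $\tau^2$ is proportional to $1/(MD)$.
The noise variance $\sigma^2$ has an independent inverse gamma prior.

\subsection{Earlier rates for trees and ridge functions}

For constant leaves, \citet{RockovaPas2020} and \citet{RockovaSaha2019} proved nearly minimax contraction for H\"older exponents up to one, and \citet{Jeong2023} treated piecewise anisotropic classes in the same range.
\citet{RockovaPas2020} found an advantage for ensembles on additive functions, but noted that their rates do not separate ensembles from single trees for one smooth function.
\citet{LineroYang2018} reached higher smoothness by replacing hard splits with soft ones.
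\citet{McCartan2026} studied the Gaussian process limit of BART and models whose trees are drawn from the prior and then frozen.
They showed that about $n^{1/3}$ such trees attain a minimax rate whose exponent does not depend on the dimension.

Lower bounds are scarcer.
\citet{Tan2022} proved them for single trees with constant leaves.
The closest statistical result is that of \citet{Heo2026}, who showed that axis-aligned BART need not adapt to a rotated one-dimensional truth.
They combine an approximation lower bound with posterior control of the total number of leaves, and we follow the same two-step plan.
We know of no earlier sharp lower bound for tree ensembles with affine or rectified leaves.

In approximation theory, \citet{Davydov2014} showed that sums of piecewise linear functions on overlaid convex partitions beat a single partition.
Their cells need not be axis-parallel.
Shallow $\varphi_k$ networks, for which size and width coincide, attain the order $N^{-(k+1)}$ on sufficiently smooth functions \citep{SiegelXu2022}.
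Rates for these networks on H\"older and Sobolev classes are given by \citet{YangZhou2023} and \citet{Mao2024}.
Both our upper and lower bounds use the sparse-grid construction of \citet{Smolyak1963}; see \citet{Bungartz2004} for a survey.

\section{Approximating with rectified trees}
\label{sec:approx}

Throughout, $p$ and $k$ are fixed, \emph{smooth} means $C^\infty([0,1]^p)$, and $\|\cdot\|_\infty$ is the essential supremum.
For a multi-index $a$ we write $|a|=\sum_j a_j$.

\begin{definition}[Coordinate order]
\label{def:order}
Let $f_0$ be smooth and not a polynomial of degree at most $k$.
Its \emph{coordinate order} is
\[
r_k(f_0)=\min\Big\{\max_j a_j:\ |a|=k+1,\ \partial^a f_0\not\equiv0\Big\}.
\]
\end{definition}

We always have $\lfloor k/p\rfloor+1\le r_k(f_0)\le k+1$.
The smallest value occurs whenever no derivative of order $k+1$ vanishes identically.
For $k=1$, the coordinate order is $2$ if $f_0$ is additive, meaning a sum of univariate functions, and is $1$ otherwise.

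\begin{theorem}
\label{thm:approx}
Let $f_0$ be as in Definition~\ref{def:order} and let $r=r_k(f_0)$.
There are constants $c,C>0$ such that the following hold for all integers $N\ge3$ and $1\le W\le N$.
\begin{itemize}
\item[(a)] Every rectified ensemble $f$ of size at most $N$ and width at most $W$ satisfies
\[
\vol\Big\{\bx:\ |f(\bx)-f_0(\bx)|\ge c(\log N)^{-C}N^{-r}W^{-(k+1-r)}\Big\}\ge c(\log N)^{-p}.
\]
\item[(b)] If $W\ge C(\log N)^p$, some rectified ensemble $f$ with $D=1$, $M=W$ and size at most $N$ satisfies
\[
\|f-f_0\|_\infty\le C(\log N)^{C}N^{-r}W^{-(k+1-r)}.
\]
\item[(c)] Every polynomial ensemble of size at most $N$, with any number of trees, satisfies the inequality in (a) with $W=1$.
Some polynomial ensemble of size at most $N$, with at most $C(\log N)^p$ trees, satisfies the inequality in (b) with $W=1$.
\end{itemize}
\end{theorem}

The theorem determines the best error in every $L^q$ norm up to logarithmic factors.
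The lower bounds allow arbitrary weights and arbitrarily shaped leaves.
Since (a) depends on $M$ and $D$ only through their product and (b) uses $D=1$, one ridge function per leaf loses nothing in order among ensembles of a given size and width.

\textbf{Idea of the lower bound.}
Take $k=1$ and $f_0=x_1x_2$.
Let $Q_{i,j}$ be the mixed divided difference over a rectangle with a corner at $\bx$ and sides $2^{-i}$ and $2^{-j}$.
Then $Q_{i,j}f_0=1$, while $Q_{i,j}f=0$ if $f$ is affine on the rectangle.
Rectangles small enough to guarantee this give only a weak bound.
We instead use
\[
S_L=\sum_{i+j=L}Q_{i,j}-\sum_{i+j=L-1}Q_{i,j},
\]
which combines rectangles of every aspect ratio and still has $S_Lf_0=1$.
A long thin rectangle crosses many kinks and leaf boundaries, but their contributions cancel between the two sums.
Up to logarithmic factors, the cancellation fails for a unit on a leaf of area $v$ only when $\bx$ lies in a set of area $(2^{-L}v)^{1/2}$.
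The areas $v$ add up to $W$, so these sets have total area at most $(2^{-L}NW)^{1/2}$.
Once $2^L$ is somewhat larger than $NW$, we have $S_L(f_0-f)=1$ at many points, and this forces an error of about $2^{-L}$.
Appendix~\ref{app:lower} contains the full argument.

\textbf{Idea of the upper bound.}
A sparse-grid expansion with about $2^L$ cells leaves a remainder of size $2^{-rL}$.
This remainder is a sum of polylogarithmically many terms, each of which is smooth on the cells of its own grid.
Fitting a small network on each cell gains a further factor $W^{-(k+1)}$.
The details are in Appendix~\ref{app:upper}.

\section{Theoretical Results}
\label{sec:theory}

\textbf{Setting and notation.}
Let $\calD_n=\{(\bx_i,y_i)\}_{i\le n}$ be the data and let $\|h\|_n^2=n^{-1}\sum_i h(\bx_i)^2$.
All our rates ignore powers of $\log n$.
Precisely, the posterior \emph{contracts at rate} $\epsilon_n$ if, for some constant $C$,
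\[
\E_0\,\Pi\big(\|f-f_0\|_n\le(\log n)^C\epsilon_n\mid\calD_n\big)\to1.
\]
It \emph{has exact rate} $\epsilon_n$ if, for some constant $C$,
\[
\E_0\,\Pi\big((\log n)^{-C}\epsilon_n\le\|f-f_0\|_n\le(\log n)^C\epsilon_n\mid\calD_n\big)\to1.
\]
We make one assumption on the data:
\begin{itemize}
\item[(A1)] The $\bx_i$ are i.i.d.\ with a density on $[0,1]^p$ bounded away from zero and infinity, and $y_i=f_0(\bx_i)+e_i$ with independent errors $e_i\sim\mathcal N(0,\sigma_0^2)$.
The function $f_0$ and the variance $\sigma_0^2>0$ do not depend on $n$.
\end{itemize}
The number of trees $M$ may depend on $n$.
Our assumptions on the prior are:
\begin{itemize}
\item[(P1)] The trees, the inner weights and $\sigma^2$ have the priors of Section~\ref{sec:model}, and $D\ge1$ is fixed.
\item[(P2)] The activation is the ReLU, and the outer weights are independent $\mathcal N(0,\tau^2)$, where $\tau$ is non-random and $c/M\le\tau^2\le C$ for constants $c,C>0$.
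\end{itemize}
Assumption (P2) covers both the recommended scaling $\tau^2\asymp1/M$ and the constant scaling that \citet{Yee2024} use in their theory.

\begin{theorem}
\label{thm:relu}
Assume (A1), (P1) and (P2), let $f_0$ be smooth, and let $(\log n)^{p+2}\le M\le n^{1/5}$.
\begin{itemize}
\item[(a)] If $f_0$ is not additive, the posterior has exact rate $(nM)^{-1/3}$.
\item[(b)] If $f_0$ is additive but not affine, the posterior has exact rate $n^{-2/5}$.
\end{itemize}
When $p=2$, part (a) holds for all $2\le M\le n^{1/5}$.
\end{theorem}

As $M$ grows, the rate in (a) improves from $n^{-1/3}$ to $n^{-2/5}$.
In two dimensions the default $M=50$ has exact rate $n^{-1/3}$.
The next theorem shows that no fixed ensemble has a better exponent in any dimension.
It is stated for the norm $\|\cdot\|_2$ of $L^2([0,1]^p)$.

\begin{theorem}
\label{thm:fixed}
Assume (A1), (P1) and (P2) with $M$ and $\tau$ fixed, and let $f_0$ be smooth and not additive.
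If
\[
\E_0\,\Pi\big(\|f-f_0\|_2+|\sigma^2-\sigma_0^2|\le n^{-\gamma}\mid\calD_n\big)\to1,
\]
then $\gamma\le1/3$.
\end{theorem}

We turn to functions of finite smoothness.
The following class contains the one studied by \citet{Yee2024}.
We require neither continuity across boxes nor equal harmonic means.

\begin{definition}[Piecewise anisotropic H\"older class]
\label{def:holder}
Let $\Psi_1,\dots,\Psi_R$ be a partition of $[0,1]^p$ into boxes, let $\lambda>0$, and let $\calA=(\alpha_{q,j})_{q\le R,\,j\le p}$ be positive numbers.
The class $\calH^{\calA,p}_\lambda$ consists of the functions bounded by $\lambda$ with the following property.
On every segment in the interior of $\Psi_q$ parallel to axis $j$, the derivative of order $\lceil\alpha_{q,j}\rceil-1$ exists and is H\"older continuous with exponent $\alpha_{q,j}-\lceil\alpha_{q,j}\rceil+1$ and constant $\lambda$.
We write $\bar\alpha=\min_q p\big(\sum_j\alpha_{q,j}^{-1}\big)^{-1}$ for the smallest harmonic mean.
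\end{definition}

The minimax rate for this smoothness is $n^{-\bar\alpha/(2\bar\alpha+p)}$; see, for instance, \citet{Bhattacharya2014}.

\begin{theorem}
\label{thm:holder}
Assume (A1), (P1) and (P2) with $\tau$ fixed, and let $(\log n)^{p+2}\le M\le n^{1/5}$.
For every $f_0\in\calH^{\calA,p}_\lambda$ the posterior contracts at rate
\[
n^{-\bar\alpha/(2\bar\alpha+p)}+(nM)^{-1/3}.
\]
\end{theorem}

The prior uses no knowledge of the partition or the exponents.
When $p\ge2$ the second term cannot be improved, because the class contains a multiple of $x_1x_2$, to which Theorem~\ref{thm:relu} applies.
Comparing the two terms gives a sharp threshold.

\begin{corollary}
\label{cor:threshold}
In Theorem~\ref{thm:holder}, let $p\ge2$ and $M=\lfloor n^\gamma\rfloor$ with $0<\gamma\le1/5$.
The posterior contracts at rate $n^{-\bar\alpha/(2\bar\alpha+p)}$ for every $f_0\in\calH^{\calA,p}_\lambda$ if and only if
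\[
\bar\alpha\le p\,\frac{1+\gamma}{1-2\gamma}.
\]
\end{corollary}

Thus smoothness $\bar\alpha\in(p,2p]$ calls for $n^{(\bar\alpha-p)/(2\bar\alpha+p)}$ trees, and $n^{1/5}$ trees serve all $\bar\alpha\le2p$ at once.
The choice can also be left to the data.

\begin{corollary}
\label{cor:poisson}
Assume (A1), (P1) and (P2) with $\tau$ fixed, and give $M-1$ a Poisson prior with fixed positive mean.
For every $f_0\in\calH^{\calA,p}_\lambda$ the posterior contracts at rate $n^{-\bar\alpha/(2\bar\alpha+p)}+n^{-2/5}$.
If $f_0$ is smooth and not additive, the posterior has exact rate $n^{-2/5}$ and, for some constant $C$,
\[
\E_0\,\Pi\big((\log n)^{-C}n^{1/5}\le M\le(\log n)^Cn^{1/5}\mid\calD_n\big)\to1.
\]
\end{corollary}

Finally, we treat higher powers and polynomial leaves.
Our approximations now use large outer weights, so we replace (P2) with a conditionally conjugate hyperprior:
\begin{itemize}
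\item[(P2$'$)] Given $\tau^2$, the coefficients $\beta$ are independent $\mathcal N(0,\tau^2)$, and $\tau^2$ has a fixed inverse gamma prior.
\end{itemize}

\begin{theorem}
\label{thm:general}
Let $k\ge1$.
Assume (A1), (P1) and (P2$'$), and let $(\log n)^{p+2}\le M\le n^{1/(2k+3)}$.
Put $V=M$ for rectified ensembles and $V=1$ for polynomial ensembles, and define
\[
\eta_n(r)=\big(n^rV^{k+1-r}\big)^{-1/(2r+1)}.
\]
If $f_0$ is smooth and not a polynomial of degree at most $k$, the posterior has exact rate $\eta_n(r_k(f_0))$.
If $f_0\in\calH^{\calA,p}_\lambda$, it contracts at rate $n^{-\bar\alpha/(2\bar\alpha+p)}+\eta_n(\lfloor k/p\rfloor+1)$.
\end{theorem}

The results of this section are proved in Appendix~\ref{app:posterior}.

\section{Examples}
\label{sec:examples}

\textbf{The Friedman function.}
\citet{Yee2024} benchmark ridgeBART on $f_0(\bx)=\sin(\pi x_1x_2)+20(x_3-0.5)^2+10x_4+5x_5$.
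Here $r_1(f_0)=1$ and $r_2(f_0)=r_3(f_0)=2$.
Within the ranges of Theorem~\ref{thm:general}, affine leaves have exact rate $n^{-1/3}$ for every $M$, while ReLU leaves have exact rate $(nM)^{-1/3}$.
The gain from extra trees is therefore due to the kink.
Quadratic leaves have exact rate $n^{-2/5}$, and cubic leaves do no better.

\textbf{A ridge function.}
Let $f_0(\bx)=\exp(x_1+\dots+x_p)$ with $p\ge2$, so that $r_k(f_0)=\lfloor k/p\rfloor+1$.
Polynomial leaves of every degree $1\le k<p$ have best error $N^{-1}$ and exact rate $n^{-1/3}$.
Piecewise constant sparse grids already attain the error $N^{-1}$ up to logarithmic factors, so the order of an ensemble first improves when the degree of its leaves reaches $p$.

\section{Discussion}
\label{sec:discussion}

We have shown that the number of trees sets the exponent of the ReLU ridgeBART posterior rate.
One unit per leaf is enough, but exploiting harmonic mean smoothness above $p$ requires polynomially many trees.

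Our results have several limits.
We have not optimized the logarithmic factors, whose powers grow with $p$, so the theorems do not prescribe $M$ at a given sample size.
The posterior results for deterministic $M$ stop at $n^{1/5}$ in the ReLU case.
The lower bounds describe posterior draws, and the posterior mean could be more accurate.
They use the piecewise polynomial form of the activation and do not apply to the cosine or hyperbolic tangent.
They also concern the exact posterior and not the output of a finite Markov chain.

\citet{Yee2024} suggest oblique decision rules as an extension, and our proof shows why these could change the rate.
Axis alignment enters Theorem~\ref{thm:approx}(a) only through the fact that the bounding boxes of the units have total volume at most $MD$.
A single oblique tree with $N$ thin diagonal leaves has bounding boxes of total volume of order $N$.
Oblique rules may therefore do with a few trees what axis-aligned rules can do only with polynomially many.

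\newpage
\appendix
\numberwithin{equation}{section}

\section{Proof of the lower bounds in Theorem~\ref{thm:approx}}
\label{app:lower}

In all the appendices, $c$ and $C$ are positive constants that may change from line to line.
They never depend on $n$, $N$, $W$, or the ensemble under consideration.

Fix a multi-index $a$ with $|a|=k+1$, $\max_j a_j=r$ and $\partial^af_0\not\equiv0$.
Let $J=\{j:a_j\ge1\}$.
Choose a closed cube $U\subset(0,1)^p$ and $\kappa>0$ with $|\partial^af_0|\ge2\kappa$ on $U$.
Choose $h_0>0$ with $U+[0,(k+1)h_0]^p\subset[0,1]^p$, and set $h_i=2^{-i}h_0$.

\textbf{(1) A differentiation formula.}
For $j\in J$, Lagrange interpolation gives numbers $c_{j,0},\dots,c_{j,k+1}$ such that $\sum_tc_{j,t}P(t)=P^{(a_j)}(0)$ for every univariate polynomial $P$ of degree at most $k+1$.
With $\bm e_j$ the $j$th coordinate vector, define
\[
Q_{j,i}u(\bx)=h_i^{-a_j}\sum_{t=0}^{k+1}c_{j,t}\,u(\bx+th_i\bm e_j),\qquad
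\Delta_{j,0}=Q_{j,0},\qquad \Delta_{j,i}=Q_{j,i}-Q_{j,i-1}\quad(i\ge1).
\]
The operator $\Delta_{j,i}$ uses only the points $\bx+th_i\bm e_j$ with $0\le t\le2k+2$.
For $i\ge1$ it annihilates polynomials of degree at most $k+1$ in $x_j$.
For $l\in\{0,1,\dots\}^J$ and integers $L\ge1$, put $a\cdot l=\sum_{j\in J}a_jl_j$ and
\[
\Delta_l=\prod_{j\in J}\Delta_{j,l_j},\qquad S_L=\sum_{a\cdot l\le L}\Delta_l.
\]
Each $\Delta_l$ is a combination of at most $C$ translations, with coefficients bounded by $C2^{a\cdot l}$.
Hence
\begin{equation}
\label{eq:stencil}
S_Lu(\bx)=\sum_{\bm z\in Z_L}c_{\bm z}\,u(\bx+\bm z),\qquad |Z_L|\le CL^p,\qquad\sum_{\bm z}|c_{\bm z}|\le CL^p2^L,
\end{equation}
where $U+Z_L\subset[0,1]^p$.
Telescoping in each coordinate gives, for every $H\ge0$,
\begin{equation}
\label{eq:telescope}
\sum_{l\in\{0,\dots,H\}^J}\Delta_l=\prod_{j\in J}Q_{j,H}.
\end{equation}

For smooth $u$, Taylor's theorem gives $|Q_{j,i}u-\partial_j^{a_j}u|\le C2^{-i}\sup|\partial_j^{a_j+1}u|$.
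These operators commute with differentiation, so we may apply the bound one coordinate at a time.
This shows that $|\Delta_lf_0|\le C2^{-|l|}$ on $U$, and that $\prod_jQ_{j,H}f_0\to\partial^af_0$ on $U$.
By \eqref{eq:telescope}, the series $\sum_l\Delta_lf_0$ converges absolutely and uniformly on $U$ to $\partial^af_0$.
So there is an $L_0\ge1$ such that
\begin{equation}
\label{eq:signal}
|S_Lf_0|\ge\kappa\quad\text{on }U,\text{ for all }L\ge L_0.
\end{equation}

\textbf{(2) The formula applied to one unit.}
A unit of either kind has the form $u=P\bm 1_\Gamma$, where $P$ is a polynomial of degree at most $k$ and $\Gamma$ is a convex subset of a box $B\subset[0,1]^p$.
Let $b_1,\dots,b_p$ be the side lengths of $B$ and $v$ its volume.
We may assume $v>0$, since otherwise $S_Lu=0$ almost everywhere.

Take $\bx\in U$ outside the null set $\partial\Gamma$.
Near $\bx$, the function $u$ is a polynomial of degree at most $k$.
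Since $|a|=k+1$, we get $\prod_jQ_{j,H}u(\bx)=\partial^au(\bx)=0$ for all large $H$.
Taking such an $H\ge L$ in \eqref{eq:telescope} gives
\[
S_Lu(\bx)=-\sum_{l\in\{0,\dots,H\}^J:\ a\cdot l>L}\Delta_lu(\bx).
\]
Therefore
\begin{equation}
\label{eq:union}
\vol\{\bx\in U:S_Lu(\bx)\ne0\}\le\sum_{a\cdot l>L}\mu_l,\qquad \mu_l=\vol\{\bx\in U:\Delta_lu(\bx)\ne0\}.
\end{equation}

We claim that for every $j\in J$,
\begin{equation}
\label{eq:onedirection}
\mu_l\le C\,v\,\frac{2^{-l_j}}{b_j}.
\end{equation}
Extend $u$ by zero to $\R^p$.
The function $\Delta_lu$ is a combination of at most $C$ translates of $\Delta_{j,l_j}u$, so it is enough to bound the volume of $\{\Delta_{j,l_j}u\ne0\}$.
If $l_j=0$, this volume is at most $Cv\le Cv/b_j$.
Suppose $l_j\ge1$.
By convexity, the restriction of $u$ to a line parallel to $\bm e_j$ is a polynomial on one interval and zero elsewhere.
On this line, $\Delta_{j,l_j}u$ vanishes except within distance $(2k+2)h_{l_j}$ of the two endpoints of the interval.
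The lines that meet $B$ have cross-section $v/b_j$, so Fubini's theorem proves \eqref{eq:onedirection}.

Now take the geometric mean of \eqref{eq:onedirection} over $j\in J$, with weights $a_j/(k+1)$.
Since $b_j\le1$ and $a_j\le r$, we have $\prod_jb_j^{a_j}\ge v^r$.
Writing $\theta=r/(k+1)$, we obtain $\mu_l\le Cv^{1-\theta}2^{-a\cdot l/(k+1)}$.
At most $(t+1)^p$ indices $l$ have $a\cdot l=t$, so \eqref{eq:union} gives
\begin{equation}
\label{eq:badrect}
\vol\{\bx\in U:S_Lu(\bx)\ne0\}\le CL^p\,2^{-L/(k+1)}\,v^{1-\theta}.
\end{equation}

For a polynomial leaf, $\Gamma=B$ and a different bound is available.
Suppose that $l_j\ge1$ and that $x_j$ is farther than $(2k+2)h_{l_j}$ from both endpoints of the $j$th side of $B$.
Then $\Delta_{j,l_j}u$ vanishes at every point with $j$th coordinate $x_j$, and so $\Delta_lu(\bx)=0$.
Hence $\mu_l\le C2^{-|l|}\le C2^{-a\cdot l/r}$, and
\begin{equation}
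\label{eq:badpoly}
\vol\{\bx\in U:S_Lu(\bx)\ne0\}\le CL^p\,2^{-L/r}.
\end{equation}

\textbf{(3) Summing over the ensemble.}
Let $f$ be a rectified ensemble of size at most $N$ and width at most $W$, and let $v_i$ be the volume of the leaf carrying its $i$th unit.
The leaves of each tree partition the cube, so $\sum_iv_i\le W$.
H\"older's inequality gives $\sum_iv_i^{1-\theta}\le N^\theta W^{1-\theta}$.
With $X=N^rW^{k+1-r}$, summing \eqref{eq:badrect} yields
\[
\vol\{\bx\in U:S_Lf(\bx)\ne0\}\le CL^p(2^{-L}X)^{1/(k+1)}.
\]
For a polynomial ensemble put $X=N^r$; summing \eqref{eq:badpoly} yields the bound $CL^p(2^{-L}X)^{1/r}$.
In either case, let $L\ge L_0$ be the smallest integer for which the bound is at most $\vol(U)/2$.
Since $X\le N^{k+1}$, we have $L\le C\log N$ and $2^L\le CX(\log N)^{p(k+1)}$.

\textbf{(4) Conclusion.}
By \eqref{eq:signal}, $|S_L(f-f_0)|\ge\kappa$ on a subset $G\subset U$ of volume at least $\vol(U)/2$.
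Let
\[
E=\{\bx\in[0,1]^p:\ |f(\bx)-f_0(\bx)|\ge\kappa/(CL^p2^L)\},
\]
with $C$ as in \eqref{eq:stencil}.
For each $\bx\in G$, \eqref{eq:stencil} shows that $\bx+\bm z\in E$ for some $\bm z\in Z_L$.
So $G$ is covered by $|Z_L|$ translates of $E$, and $\vol(E)\ge cL^{-p}$.
This proves Theorem~\ref{thm:approx}(a) and the first half of (c).\qed

\section{Constructing the approximations}
\label{app:upper}

Cut each side of a box $\Psi$ into equal parts, the number of parts being a power of two that may differ between sides.
A \emph{layer} on $\Psi$ is a function that vanishes outside $\Psi$ and is a single unit on each cell of this grid.
It is the output of a tree with $D=1$ that isolates $\Psi$ with at most $2p$ splits and afterwards splits only at midpoints.
A \emph{grid ensemble} is a sum of layers on $[0,1]^p$ or on the boxes $\Psi_q$ of Definition~\ref{def:holder}.

Since $\varphi_k$ is positively homogeneous, we may normalize rectified units so that $|\omega|+|b|\le1$.
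The \emph{energy} of a grid ensemble is the sum of the squares of all its coefficients $\beta$.
We will use the following observation.
\begin{itemize}
\item[(R)] Transport a normalized unit from $[0,1]^p$ to a sub-box by the coordinatewise affine map, and normalize again.
Then $|\beta|$ is multiplied by at most $Ch^{-k}$, where $h\le1$ is any lower bound for the sides of the sub-box in the directions $j$ with $\omega_j\ne0$.
\end{itemize}

The first lemma is a version of the known rate for shallow networks \citep{SiegelXu2022}.
We include a proof because we need to control the coefficients.

\begin{lemma}
\label{lem:shallow}
Let $m_0=(p+2)(k+2)$.
\begin{itemize}
\item[(i)] On $[0,1]^p$, a polynomial $P$ of degree at most $k$ is a sum of at most $C$ normalized ridge functions $\beta\varphi_k(\omega^\top\bx+b)$, with $\sum|\beta|\le C\|P\|_\infty$.
\item[(ii)] If $\|u\|_{C^{m_0}([0,1]^p)}\le1$ and $w\ge1$, there is a sum $g$ of at most $Cw$ normalized ridge functions with $\sum|\beta|\le C$ and $\|u-g\|_\infty\le Cw^{-(k+1)}$.
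\end{itemize}
In both cases we may take $\omega_j=0$ for every variable $x_j$ on which the target does not depend.
\end{lemma}

\begin{proof}
(i) As $(\omega,b)$ ranges over any non-empty open set, the functions $(\omega^\top\bx+b)^k$ span the polynomials of degree at most $k$.
This follows by differentiating $k$ times in $(\omega,b)$.
Take an open set on which $\omega^\top\bx+b>0$ throughout the cube, and fix a basis.

(ii) Extend $u$ to a $2\pi$-periodic function with $C^{m_0}$ norm at most $C$.
Then $u(\bx)=\sum_{\xi\in\mathbb Z^p}c_\xi\cos(\xi^\top\bx+\theta_\xi)$ with $|c_\xi|\le C(1+|\xi|)^{-m_0}$.
The term $\xi=0$ is a constant.
For $\xi\ne0$ let $w_\xi=\lfloor w(1+|\xi|)^{-(p+1)}\rfloor$, so that $\sum_\xi w_\xi\le Cw$.
Discard the terms with $w_\xi=0$.

For any other term, write the cosine as $\psi(t)=\cos(|\xi|t+\theta_\xi)$, where $t=\xi^\top\bx/|\xi|\in[-\sqrt p,\sqrt p]$.
We use the following result of \citet{deBoorFix1973}.
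For every $h>0$ there is a spline $\tilde\psi$ of degree $k$, with simple knots in $h\mathbb Z$, such that
\[
\|(\psi-\tilde\psi)^{(i)}\|_\infty\le Ch^{k+1-i}\|\psi^{(k+1)}\|_\infty,\qquad 0\le i\le k.
\]
Take $h=2\sqrt p/w_\xi$.
Each jump of $\tilde\psi^{(k)}$ is at most $Ch|\xi|^{k+1}$.
So on $[-\sqrt p,\sqrt p]$, the spline is a polynomial of degree at most $k$ plus at most $2w_\xi$ multiples of functions $\varphi_k(t-t_i)$, and the absolute values of all its coefficients sum to at most $C|\xi|^{k+1}$.

Whether it is discarded or approximated, the term $\xi$ contributes an error of at most $C|c_\xi|(1+|\xi|)^{(p+2)(k+1)}w^{-(k+1)}$.
By the choice of $m_0$, both the errors and the coefficients are summable over $\xi$.
Represent the sum of the polynomial parts by (i).

For the last claim, apply the lemma in the remaining variables only.
\end{proof}

\begin{lemma}
\label{lem:sparse}
Let $1\le r\le k+1$, and let $u$ be smooth with $\partial^au\equiv0$ whenever $|a|=k+1$ and $\max_ja_j<r$.
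Write $\|u\|$ for its norm in $C^{m_0+p(k+1)}([0,1]^p)$.
For integers $L\ge0$ and $w\ge1$ there is a sum $g$ of at most $Cw(L+1)^p$ rectified layers on $[0,1]^p$, each with at most $2^L$ cells, such that
\[
\|u-g\|_\infty\le C\|u\|(L+1)^p\,2^{-rL}w^{-(k+1)},\qquad
\operatorname{energy}(g)\le C\|u\|^2(L+1)^p\,2^{(2k-1)L}.
\]
The grids and the constants do not depend on $u$, and $\omega_j=0$ in every unit if $u$ does not depend on $x_j$.
With $w=1$, the same bounds hold for a sum of at most $(L+1)^p$ polynomial layers.
\end{lemma}

\begin{proof}
For a univariate function, let $T_i$ replace it on each dyadic interval of length $2^{-i}$ by its Taylor polynomial of degree $r-1$ at the left endpoint.
Put $F_0=T_0$ and $F_i=T_i-T_{i-1}$, and let $I$ be the identity.
Applying $I=\sum_{i\le t}F_i+(I-T_t)$ to one coordinate after another gives
\begin{equation}
\label{eq:sparse}
u=\sum_{|l|\le L}(F_{l_1}\otimes\dots\otimes F_{l_p})u
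+\sum_{j=1}^p\ \sum_{l_1+\dots+l_j=L}\big(F_{l_1}\otimes\dots\otimes F_{l_{j-1}}\otimes(I-T_{l_j})\otimes I\otimes\dots\otimes I\big)u.
\end{equation}
In the second sum set $l_i=0$ for $i>j$.
To each term attach the grid whose cells have sides $2^{-l_1},\dots,2^{-l_p}$.
The first sum has at most $(L+1)^p$ terms and the second at most $p(L+1)^p$.

\textbf{The first sum.}
On a cell of its grid, each term is a signed sum of at most $2^p$ polynomials of the form
\[
\sum_{a:\ \max_ja_j<r}\frac{\partial^au(\bx_0)}{a!}(\bx-\bx_0)^a,\qquad\bx_0\in[0,1]^p.
\]
If such an $a$ has $|a|\ge k+1$, it dominates a multi-index of order $k+1$ with all entries below $r$, so $\partial^au\equiv0$.
These polynomials therefore have degree at most $k$.
They are bounded by $C\|u\|$ on the whole cube.
So each term is one polynomial layer.
By Lemma~\ref{lem:shallow}(i), it is also a sum of $C$ rectified layers with $\sum|\beta|\le C\|u\|$ on each cell.

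\textbf{The second sum.}
Let $A$ be the factor acting on coordinate $i$ in one of these terms, and let $h=2^{-l_i}$.
On each dyadic interval of length $h$, and for $0\le\nu\le m_0$,
\begin{equation}
\label{eq:factor}
h^\nu|(A\psi)^{(\nu)}|\le Ch^r\|\psi\|_{C^{\max\{\nu,r\}}}.
\end{equation}
For $A=I-T_{l_i}$ this is Taylor's theorem if $\nu<r$, and follows from $h^\nu\le h^r$ if $\nu\ge r$.
For $A=F_{l_i}$ with $l_i\ge1$, write $A=(I-T_{l_i-1})-(I-T_{l_i})$.
In the remaining cases $h=1$ and the bound is immediate.

Apply \eqref{eq:factor} in each coordinate.
The cells have volume $2^{-L}$, so after a cell is rescaled to the unit cube, the term has $C^{m_0}$ norm at most $C\|u\|2^{-rL}$.
Lemma~\ref{lem:shallow}(ii) approximates it on that cell to within $C\|u\|2^{-rL}w^{-(k+1)}$, using $Cw$ units.
By (R), these units have $\sum|\beta|\le C\|u\|2^{(k-r)L}\le C\|u\|2^{(k-1)L}$.
Taking one unit from each cell at a time, and padding with zeros, arranges them in $Cw$ layers.

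Summing over terms and cells gives the bounds on the error and the energy.
If $u$ does not depend on $x_j$, neither does any term of \eqref{eq:sparse}, so we may take $\omega_j=0$ throughout.
For polynomial layers, discard the second sum.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:approx}]
Lemma~\ref{lem:sparse} applies to $u=f_0$ with $r=r_k(f_0)$.
For (b), take $L=\lfloor\log_2(N/W)\rfloor$ and $w=\lfloor W/(C(L+1)^p)\rfloor$, with $C$ as in the lemma.
The hypothesis on $W$ ensures $w\ge1$.
We obtain at most $W$ trees with at most $N/W$ leaves each, and we add single-leaf trees with output zero to reach exactly $W$.
For (c), take the largest $L$ with $(L+1)^p2^L\le N$.
\end{proof}

\begin{lemma}
\label{lem:holder}
Let $f_0\in\calH^{\calA,p}_\lambda$, $s=\bar\alpha/p$ and $r=\lfloor k/p\rfloor+1$.
Let $0<\epsilon<1/3$, let $w\ge1$ be an integer, and put $G=(\log(1/\epsilon))^{p+1}$.
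There is a rectified grid ensemble $g$ with at most $CwG$ trees, with $\|f_0-g\|_\infty\le CG\epsilon$, and with size at most
\begin{equation}
\label{eq:size}
CG\Big(\epsilon^{-1/s}+\epsilon^{-1/(k+1)}+(\epsilon w^{k+1-r})^{-1/r}\Big).
\end{equation}
Its energy is at most $\epsilon^{-C}$, and for $k=1$ it is also at most \eqref{eq:size}.
With $w=1$ there is a polynomial grid ensemble with the same bounds on the trees, error and size, and with energy at most $\epsilon^{-C}$.
\end{lemma}

\begin{proof}
We give each of the $R$ boxes its own trees.
Fix a box $\Psi$ with exponents $\alpha_1,\dots,\alpha_p$.
Since \eqref{eq:size} decreases in $s$, we may take $s=(\sum_j\alpha_j^{-1})^{-1}$.

\textbf{(1) A multiscale decomposition.}
At level $i\ge0$, cut side $j$ of $\Psi$ into $2^{\lceil is/\alpha_j\rceil}$ equal parts.
These grids are nested, have at most $2^{i+p}$ cells, and have sides $h_j\asymp2^{-is/\alpha_j}$.
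On each cell, let $I_j$ be Lagrange interpolation of degree $\lceil\alpha_j\rceil-1$ in $x_j$ at equally spaced interior nodes.
Each $I_j$ is bounded in the supremum norm, and $|f_0-I_jf_0|\le Ch_j^{\alpha_j}$ by Taylor's theorem.
Let $P_i$ equal $I_1\cdots I_pf_0$ on each cell.
The identity $I-I_1\cdots I_p=\sum_jI_1\cdots I_{j-1}(I-I_j)$ gives $|f_0-P_i|\le C2^{-is}$ on $\Psi$.

Put $u_0=P_0$, $u_i=P_i-P_{i-1}$ and $i_*=\lceil s^{-1}\log_2(1/\epsilon)\rceil$.
Then $|f_0-\sum_{i\le i_*}u_i|\le C\epsilon$ on $\Psi$.
On a cell of level $i$, $u_i$ is a polynomial of bounded degree that is bounded by $C2^{-is}$.
After the cell is rescaled to the unit cube, equivalence of norms gives $\|u_i\|\le C2^{-is}$.

\textbf{(2) Approximating each level.}
For $i\le i_*$ let $A_i=\max\{1,2^{-is}/\epsilon\}$, so that $A_i\asymp2^{-is}/\epsilon$.
Let $w_i=\min\{w,\lceil A_i^{1/(k+1)}\rceil\}$, and let $L_i\ge0$ be the least integer with $2^{rL_i}w_i^{k+1}\ge A_i$.
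The derivative condition in Lemma~\ref{lem:sparse} is vacuous, because $p(r-1)\le k$.
Apply that lemma to $u_i$ on each cell, with parameters $L_i$ and $w_i$.
The grids are the same in all cells, so the results combine into $Cw_i(L_i+1)^p$ layers on $\Psi$, each with at most $2^{i+p+L_i}$ cells.
The error at level $i$ is at most $C(L_i+1)^p\epsilon$.
As $i_*$ and $L_i$ are at most $C\log(1/\epsilon)$, the bounds on the error and the number of trees follow.

\textbf{(3) Size.}
If $L_i=0$, then $w_i2^{L_i}\le2A_i^{1/(k+1)}$.
If $L_i>0$, then $w_i=w$ and $2^{L_i}\le2(A_i/w^{k+1})^{1/r}$.
Hence
\[
2^iw_i2^{L_i}\le C2^i(2^{-is}/\epsilon)^{1/(k+1)}+C2^i(2^{-is}/\epsilon)^{1/r}w^{-(k+1-r)/r}.
\]
Both terms are geometric in $i$, so each is largest at $i=0$ or at $i=i_*$.
At $i=i_*$ both are at most $C\epsilon^{-1/s}$.
Their values at $i=0$ are the other two terms of \eqref{eq:size}.

\textbf{(4) Energy.}
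The side lengths of all cells and the number of units are bounded above and below by powers of $\epsilon$.
So Lemma~\ref{lem:sparse} and (R) bound the energy by $\epsilon^{-C}$.
Rescaling the polynomials gives the same bound for polynomial layers.

Now let $k=1$ and consider rectified layers.
On a cell, $u_i$ depends only on those $x_j$ with $\alpha_j>1$.
In these directions $h_j\ge c2^{-is}$.
By (R), transporting the units to the cell multiplies their coefficients by at most $C2^{is}$, which cancels the factor $\|u_i\|\le C2^{-is}$.
Level $i$ thus has energy at most $C2^i(L_i+1)^p2^{L_i}$, and step (3) bounds the sum over $i$.
\end{proof}

\section{Proofs of the posterior results}
\label{app:posterior}

We write $a_n\lessapprox b_n$ if $a_n\le(\log n)^Cb_n$ for some $C$ and all large $n$.
Assumptions (A1) and (P1) are in force, and ensembles may be rectified or polynomial.
In the polynomial case we set $D=1$.

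\subsection{Auxiliary results}

\begin{lemma}[Prior tail of the size]
\label{lem:tail}
For every $t>0$, $\Pi(\operatorname{size}\ge t)\le4^M(3/4)^{t/D}$.
\end{lemma}

\begin{proof}
Stop the branching process at depth $H\ge1$.
Let $G_d=\E(4/3)^{K_d}$, where $K_d$ is the number of leaves descending from a node at depth $d$.
Then $G_H=4/3$ and $G_d=\frac43(1-\pi_d)+\pi_dG_{d+1}^2$, with $\pi_d=0.95(1+d)^{-2}$.
For $d\ge1$ we have $\pi_d\le1/4$, so $G_{d+1}\le2$ implies $G_d\le2$.
Hence $G_0\le4$.
Let $H\to\infty$, and use the independence of the trees and Markov's inequality.
\end{proof}

\begin{lemma}[Counting fitted values]
\label{lem:subspaces}
Fix any $n$ points $\bx_1,\dots,\bx_n$.
As $f$ ranges over ensembles of size at most $N$, the vectors $(f(\bx_i))_{i\le n}$ lie in a union of at most $(n+1)^{CN}$ linear subspaces, each of dimension at most $CN$.
\end{lemma}

\begin{proof}
A unit is a polynomial of degree at most $k$ on an intersection of at most $2p+1$ half-spaces, and is zero elsewhere.
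Half-spaces pick out at most $(n+1)^{p+1}$ subsets of the points.
So there are at most $(n+1)^{CN}$ ways to choose the subsets on which the $N$ units are active.
Given these subsets, the fitted values are linear in the $N\binom{p+k}{k}$ polynomial coefficients.
\end{proof}

\begin{lemma}[Lower bound in the empirical norm]
\label{lem:empirical}
Let $f_0$ and $r$ be as in Theorem~\ref{thm:approx}, and let $3\le N_n\le n^{1-c}$.
With probability tending to one, every rectified ensemble $f$ of size at most $N_n$ satisfies
\[
\|f-f_0\|_n\ge(\log n)^{-C}N_n^{-r}W^{-(k+1-r)},
\]
where $W$ is its width.
The same holds for polynomial ensembles with $W$ replaced by $1$.
\end{lemma}

\begin{proof}
Consider the sets $\{|f-f_0|\ge t\}=\{f-f_0-t\ge0\}\cup\{f_0-f-t\ge0\}$, with $t>0$ and $f$ of size at most $N_n$.
Given $n$ points, enlarge each subspace in Lemma~\ref{lem:subspaces} by the values of $f_0$ and by the constant vector.
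By Sauer's lemma, the vectors in a subspace of dimension $d$ have at most $(n+1)^d$ patterns of non-negative coordinates.
So our sets pick out at most $\mathcal S_n=(n+1)^{CN_n}$ subsets of any $n$ points.

The Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{Devroye1996} states that the empirical and true probabilities of some set in such a class differ by more than $\delta$ with probability at most $8\mathcal S_ne^{-n\delta^2/32}$.
This tends to zero for $\delta=(\log n)^{-p-1}$.
By (A1), the set in Theorem~\ref{thm:approx}(a) or (c) has probability at least $c(\log n)^{-p}$.
So, simultaneously for all $f$, it contains at least a fraction $c(\log n)^{-p}$ of the design points.
The claim follows.
\end{proof}

\begin{lemma}[Posterior size and error]
\label{lem:posterior}
Let $g_n$ be non-random grid ensembles with at most $M$ trees, size $N_n$, energy $\mathcal B_n$, and $\|g_n-f_0\|_\infty\le\delta_n$.
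Let $H_n$ satisfy
\[
n\delta_n^2+(N_n+M)\log n\le H_n\le n^{1-c}.
\]
Suppose either that (P2) holds and $\mathcal B_n/\tau^2\le H_n$, or that (P2$'$) holds and $\mathcal B_n\le n^C$.
Then for some constant $K$,
\[
\E_0\,\Pi\Big(\operatorname{size}\le KH_n,\ \ \|f-f_0\|_n^2\le KH_n\frac{\log n}{n}\ \Big|\ \calD_n\Big)\to1.
\]
\end{lemma}

\begin{proof}
\textbf{(1) Prior mass.}
Pad $g_n$ to $M$ trees and $D$ units per leaf, using single-leaf trees and units whose weights are all zero.
It then has at most $N_n+M\le n$ leaves.
Its nodes have depth at most $C\log n$ and sides at least $c/n$.

Consider prior draws with the same tree shapes and splitting variables as $g_n$, and with every cutpoint within $n^{-3}$ of its target.
Each splitting or stopping decision has probability at least $c(\log n)^{-2}$.
Each target interval for a cutpoint lies inside the perturbed node, where the cutpoint has density at least one.
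So these draws have probability at least $n^{-C(N_n+M)}$.
With probability $1-O(1/n)$, no design point lies within $n^{-3}$ of a splitting hyperplane of $g_n$.
On that event, the perturbation moves no design point to a different leaf.

Next, require every leaf parameter to lie within $n^{-A}$ of its target.
The targets are bounded by a power of $n$, so a large constant $A$ gives $\|f-g_n\|_n\le1/n$.
The joint prior density of the inner weights of a leaf is bounded below on bounded sets.
Under (P2$'$) we first restrict $\tau^2$ to $[n^C,2n^C]$, which has probability at least a negative power of $n$ and ensures $\mathcal B_n/\tau^2\le1$.
In either case, a coefficient with target $\beta^*$ falls in its interval with probability at least $n^{-C}\exp(-\beta^{*2}/\tau^2)$.
Therefore, with probability tending to one, the set
\[
\Theta_n=\{\|f-f_0\|_n\le\delta_n+1/n,\ |\sigma^2-\sigma_0^2|\le1/n\}
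\]
has prior mass at least $e^{-CH_n}$.

\textbf{(2) The marginal likelihood.}
Let $\Lambda_n(f,\sigma)$ be the likelihood ratio against $(f_0,\sigma_0)$.
Conditionally on the design and uniformly on $\Theta_n$, the mean and variance of $-\log\Lambda_n$ are at most $CH_n$.
By Jensen's inequality,
\begin{equation}
\label{eq:jensen}
\log\int\Lambda_n\,d\Pi\ge\log\Pi(\Theta_n)+\int\log\Lambda_n\,d\Pi(\cdot\mid\Theta_n).
\end{equation}
Since $H_n\to\infty$, Chebyshev's inequality gives $\int\Lambda_n\,d\Pi\ge e^{-C_1H_n}$ with probability tending to one, for a constant $C_1$.
This is the argument of \citet[Lemma 10]{Ghosal2007}.

\textbf{(3) Size.}
By Fubini's theorem and Lemma~\ref{lem:tail},
\[
\E_0\int_{\{\operatorname{size}>K_1H_n\}}\Lambda_n\,d\Pi=\Pi(\operatorname{size}>K_1H_n)\le e^{-(C_1+1)H_n}
\]
for a large constant $K_1$.
Together with step (2), this shows that the posterior mass of $\{\operatorname{size}>K_1H_n\}$ tends to zero in probability.

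\textbf{(4) Error.}
Take the subspaces of Lemma~\ref{lem:subspaces} for size $K_1H_n$, enlarged by the values of $f_0$.
Given the design, the squared length of the projection of $e=(e_i)$ on each is $\sigma_0^2$ times a chi-squared variable with at most $CH_n$ degrees of freedom.
A union bound shows that, with probability tending to one, all these squared lengths are at most $CH_n\log n$.
Then every $f$ of size at most $K_1H_n$ satisfies
\[
|\langle e,f-f_0\rangle_n|\le C(H_n\log n/n)^{1/2}\|f-f_0\|_n.
\]
Put $t_n^2=KH_n\log n/n$, which tends to zero, with $K\ge K_1$ large.
For such $f$, $\|f-f_0\|_n>t_n$ implies $\|y-f\|_n^2\ge\|e\|_n^2+t_n^2/2$.
Maximizing the likelihood over $\sigma$ gives
\[
\Lambda_n(f,\sigma)\le \exp(\zeta_n)\left(\frac{\|e\|_n^2}{\|y-f\|_n^2}\right)^{n/2},\qquad
\zeta_n=\frac n2\left(\frac{\|e\|_n^2}{\sigma_0^2}-1-\log\frac{\|e\|_n^2}{\sigma_0^2}\right)=O_P(1).
\]
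So, with probability tending to one, $\Lambda_n\le\exp(-cH_n\log n)$ uniformly over these $f$ and all $\sigma$.
By step (2), their posterior mass tends to zero in probability.
Posterior probabilities are bounded, so the convergence also holds in mean.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:relu}, \ref{thm:holder} and~\ref{thm:general}}
\label{app:main}

We use the notation $V$ and $\eta_n(r)$ of Theorem~\ref{thm:general}.
For ReLU ensembles $k=1$ and $V=M$, so $\eta_n(1)=(nM)^{-1/3}$ and $\eta_n(2)=n^{-2/5}$.
In general,
\begin{equation}
\label{eq:balance}
\big(n\eta_n(r)^2\big)^{-r}V^{-(k+1-r)}=\eta_n(r),\qquad
\eta_n(r)\ge n^{-(k+1)/(2k+3)},\qquad n\eta_n(r)^2\ge M.
\end{equation}
The first relation is the definition of $\eta_n(r)$, and the other two follow from $V\le M\le n^{1/(2k+3)}$.

Let $w=\lfloor M/(\log n)^{p+3/2}\rfloor$ for rectified ensembles and $w=1$ for polynomial ensembles.
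For large $n$ we have $1\le w\le V\lessapprox w$.
The constructions below use at most $Cw(\log n)^{p+1}$ trees, which is at most $M$ for large $n$.

\textbf{Smooth functions.}
Let $r=r_k(f_0)$, $\eta=\eta_n(r)$ and $N^*=n\eta^2$.
Apply Lemma~\ref{lem:sparse} with $L=\lceil\log_2(N^*/V)\rceil$.
By \eqref{eq:balance}, the resulting grid ensemble has size $\lessapprox N^*$ and error $\lessapprox\eta$.
Its energy is at most a power of $n$.
In the ReLU case the energy is $\lessapprox N^*/M$, so under (P2) we have $\mathcal B_n/\tau^2\lessapprox N^*$.

Lemma~\ref{lem:posterior} therefore applies with $H_n=N^*(\log n)^C$.
The posterior concentrates on ensembles of size $\lessapprox N^*$ with $\|f-f_0\|_n\lessapprox\eta$.
By Lemma~\ref{lem:empirical} and \eqref{eq:balance}, with probability tending to one every such ensemble also has $\eta\lessapprox\|f-f_0\|_n$.
This proves the exact rates in Theorems~\ref{thm:relu} and~\ref{thm:general} for $M\ge(\log n)^{p+2}$.

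\textbf{The case $p=2$ and $M\ge2$.}
Here $k=r=1$, and only the construction changes.
Use a dyadic grid of $Q\asymp N^*/M$ equal squares.
On each square, the affine Taylor polynomial $P$ of $f_0$ equals $\varphi_1(P)-\varphi_1(-P)$, which takes two layers.
After rescaling the square, the remainder has $C^{m_0}$ norm at most $C/Q$.
If $M$ exceeds a large constant, approximate the remainder by Lemma~\ref{lem:shallow}(ii), using the other $M-2$ layers.
Otherwise discard it.
The size is at most $QM\le CN^*$, the error is at most $C/(QM^2)\le C\eta$, and by (R) the energy is at most $CQ$.
The preceding paragraph now applies unchanged.

\textbf{H\"older functions.}
Let $s=\bar\alpha/p$ and $r=\lfloor k/p\rfloor+1$.
Apply Lemma~\ref{lem:holder} with $\epsilon=n^{-s/(2s+1)}+\eta_n(r)$.
The three inequalities
\[
\epsilon\ge n^{-s/(2s+1)},\qquad\epsilon\ge n^{-(k+1)/(2k+3)},\qquad\epsilon\ge\eta_n(r)
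\]
show in turn that each of the three terms in \eqref{eq:size} is $\lessapprox n\epsilon^2$.
Also $M\le n\epsilon^2$ by \eqref{eq:balance}.
The energy is at most a power of $n$, and in the ReLU case it is $\lessapprox n\epsilon^2$.
So Lemma~\ref{lem:posterior} applies with $H_n=n\epsilon^2(\log n)^C$, under (P2$'$) or under (P2) with fixed $\tau$.
The posterior contracts at rate $\epsilon$.
For ReLU ensembles $\eta_n(r)\le(nM)^{-1/3}$, which gives Theorem~\ref{thm:holder}.\qed

\subsection{Proof of Corollary~\ref{cor:poisson}}

Let $m_n=\lfloor n^{1/5}\rfloor$.
Under the Poisson prior, $\Pi(M=m_n)\ge\exp(-Cm_n\log n)$ and $\E\,4^M<\infty$.
The second fact and Lemma~\ref{lem:tail} give $\Pi(\operatorname{size}\ge t)\le C(3/4)^{t/D}$.
Hence Lemma~\ref{lem:posterior} holds with the same proof when $M$ is replaced by $m_n$ in its hypotheses.
The constructions of Appendix~\ref{app:main} for $m_n$ trees then give both upper bounds.

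Let $f_0$ be smooth and not additive.
The posterior concentrates on ensembles of size $\lessapprox n^{1/5}$ with $\|f-f_0\|_n\lessapprox n^{-2/5}$.
In particular $M\lessapprox n^{1/5}$.
Lemma~\ref{lem:empirical} gives $(n^{1/5}M)^{-1}\lessapprox\|f-f_0\|_n$ for all these ensembles.
Combining the last three bounds gives both $n^{1/5}\lessapprox M$ and $n^{-2/5}\lessapprox\|f-f_0\|_n$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

We use the comparison of prior masses from \citet{Castillo2008}, iterated over sample sizes.
It is enough to consider $0<\gamma<1/2$, since the hypothesis for one exponent implies it for all smaller ones.
Let
\[
A_n=\{(f,\sigma):\|f-f_0\|_2+|\sigma^2-\sigma_0^2|\le n^{-\gamma}\}.
\]
The prior does not depend on $n$, and the hypothesis implies $\Pi(A_n)>0$.

Work at sample size $2n$, with $n$ large.
By (A1), $\E_0(-\log\Lambda_{2n})\le Cn^{1-2\gamma}$ on $A_n$.
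Since $\E_0(\log\Lambda_{2n})_+\le\E_0\Lambda_{2n}=1$, the negative part of $\log\Lambda_{2n}$ also has mean at most $Cn^{1-2\gamma}$.
Jensen's inequality, as in \eqref{eq:jensen}, and Markov's inequality show that
\[
\int\Lambda_{2n}\,d\Pi\ge\Pi(A_n)\exp(-Cn^{1-2\gamma})
\]
with probability at least $3/4$.
By Markov's inequality again, $\int_{A_{2n}}\Lambda_{2n}\,d\Pi\le4\Pi(A_{2n})$ with probability at least $3/4$.
By hypothesis, $\Pi(A_{2n}\mid\calD_{2n})\ge1/2$ with probability tending to one.
For all $n$ beyond some $n_0$ these three events intersect, and so
\[
\Pi(A_{2n})\ge\tfrac18\,\Pi(A_n)\exp(-Cn^{1-2\gamma}).
\]
Iterating along $n=2^in_0$ gives $\Pi(A_n)\ge\exp(-Cn^{1-2\gamma})$ for these $n$.

On the other hand, apply Theorem~\ref{thm:approx}(a) with $k=r=1$ and the fixed width $MD$.
For large $n$, every ensemble in $A_n$ has size at least $n^\gamma(\log n)^{-C}$.
Lemma~\ref{lem:tail} then gives $\Pi(A_n)\le C\exp(-cn^\gamma(\log n)^{-C})$.
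The two bounds are compatible only if $\gamma\le1-2\gamma$, that is, $\gamma\le1/3$.\qed

\end{document}
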